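# A Short Proof of Optimal Interpolation between Ex-Ante Fairness and Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over allocations may be fair and still have low welfare. Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn asked how much welfare can be recovered by moving a total variation distance of at most $\alpha$ from such a lottery, given samples from it and a $\lambda$-approximate maximizer of a non-negative welfare function. Their main theorem says that the algorithm ε-Mix respects this constraint and obtains a $\lambda(1-\varepsilon)$ fraction of the best welfare that it allows.

We give a short, self-contained proof of this theorem. It compares the algorithm with the optimum one welfare threshold at a time, and its only probabilistic estimate is a variance bound. The proof also shows that $\lceil 1/(4\varepsilon^2)\rceil$ samples suffice for every $\alpha\in(0,1)$, where the original analysis uses $\lceil 8\log(2/\varepsilon)/((1-\alpha)\varepsilon^2)\rceil$. The guarantee for their second algorithm, Simple-Mix, follows by the same method.

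## 1 Introduction

Many allocation procedures owe their fairness to chance. An indivisible item can be given to a random agent, and a citizens' panel can be chosen by lot. Such lotteries are not designed to maximize welfare, and one may be willing to alter them slightly in return for better outcomes.

Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn [HKM+23] formalized this trade-off as *fair-to-welfare interpolation* (FWI). The given lottery is called the *fair prior*, and any lottery within total variation distance $\alpha$ of it is called *$\alpha$-fair*. Their algorithm ε-Mix samples from the prior, discards the worst $\alpha$ fraction of the sample, and gives the freed probability to the output of a welfare-maximizing mechanism. They proved that the resulting lottery is $\alpha$-fair and that, apart from the approximation factor of that mechanism, it loses at most a factor $1-\varepsilon$ against the best $\alpha$-fair lottery [HKM+23, Theorem 3.1].

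Their proof first describes the optimal lottery and uses it to split the prior into an upper and a lower part. It then conditions on the number of samples from the upper part, compares order statistics, and controls the conditioning event by an exponential tail bound. In this paper, we show that all of these steps can be avoided.

### Our Contribution:

We write expected welfare as an integral over thresholds. At a fixed threshold, all that matters about the sample is how many of its entries exceed that threshold. The theorem then reduces to comparing $\mathbb{E}\min\{1,X\}$ with $\min\{1,\mathbb{E}X\}$ for a shifted and scaled binomial variable $X$, which takes one application of the Cauchy–Schwarz inequality. This gives the following results.

- For every FWI instance and every $\varepsilon\in(0,1)$, the fairness and welfare guarantees of ε-Mix hold with any number $s\ge 1/(4\varepsilon^2)$ of samples (Theorem 3.1). This range includes the sample size of [HKM+23], which is stated there as $O(1/\varepsilon^2)$ but carries a further factor $\log(2/\varepsilon)/(1-\alpha)$.
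- For this algorithm, our sample bound is tight up to a constant factor when $\alpha=1/2$ and $\lambda=1$ (Section 3.1).
- The guarantee for Simple-Mix [HKM+23, Theorem 4.1] follows from the same integral (Section 4).

The proof of the main theorem does not depend on the last two items.

### Additional Related work:

The only earlier proof of the theorem that we know is the original one, but both of our tools are classical. Decomposition into thresholds is the layer-cake formula. Its closest use is by Yan [Yan11, Lemmas 4.2–4.4], who reduces the correlation gap of weighted uniform matroids to the mean of a truncated binomial variable. Inequality (5) below is a rearrangement of the mean–variance bound behind Scarf's newsvendor rule [Sca58], and its proof by Cauchy–Schwarz follows Gallego and Moon [GM93]. Our addition is to truncate the sample frequency and the freed mass $\alpha$ together, and to read Scarf's bound as a product. This gives a relative error that does not depend on $\alpha$.

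Related quantities appear in distributionally robust optimization. Jiang and Guan [JG18] express the extremal expectation over a total variation ball through the conditional value-at-risk. Levy, Carmon, Duchi and Sidford [LCDS20, Proposition 1] bound the bias of the empirical conditional value-at-risk using Beta densities and Chernoff bounds. Their bound is additive and scales with the largest value, whereas the FWI optimum can be as small as $\alpha$ times the largest value. Our proofs do not invoke any of these results.

## 2 Notation and Framework

We use the model of [HKM+23]. Let $\mathcal S$ be a finite or countable set of solutions, and let $V:\mathcal S\to[0,\infty)$ be a welfare function with maximum value $V^*$. A mechanism $\mathcal M_\lambda$, where $\lambda\in(0,1]$, returns a solution $A$ with $V(A)\ge\lambda V^*$. For a non-negative vector $p=(p_i)_{i\in\mathcal S}$ and a set $T\subseteq\mathcal S$, write $p(T)=\sum_{i\in T}p_i$ and $V(p)=\sum_i p_iV(i)$.

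An FWI instance $\mathcal I(V,p^f,\mathcal M_\lambda,\alpha)$ also specifies a number $\alpha\in(0,1)$ and a distribution $p^f$ on $\mathcal S$, the fair prior, from which independent samples can be drawn. A distribution $p$ is $\alpha$-fair if $\mathrm{TV}(p,p^f)=\frac12\sum_i|p_i-p^f_i|\le\alpha$. The benchmark $p^{\mathrm{Opt}}$ is an $\alpha$-fair distribution of maximum welfare.

We need two standard facts. First, $\mathrm{TV}(p,p^f)$ is the maximum of $p(T)-p^f(T)$ over all sets $T$, attained at $T=\{i:p_i>p_i^f\}$. Hence

$$
p\text{ is }\alpha\text{-fair}\quad\Longleftrightarrow\quad p(T)\le\alpha+p^f(T)\ \text{ for all }T\subseteq\mathcal S. \tag{1}
$$

Second, let $T_t=\{i\in\mathcal S:V(i)>t\}$. Since $V(i)=\int_0^{V^*}\mathbf 1_{i\in T_t}\,dt$, every non-negative vector $p$ satisfies

$$
V(p)=\int_0^{V^*}p(T_t)\,dt. \tag{2}
$$

Whenever we exchange sums, integrals and expectations, the terms are non-negative.

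## 3 Interpolating One Threshold at a Time

This section proves the main theorem, for every sample size from $1/(4\varepsilon^2)$ upwards.

**Theorem 3.1.** *Let $\mathcal I(V,p^f,\mathcal M_\lambda,\alpha)$ be an FWI instance, let $\varepsilon\in(0,1)$, and let $s\ge1/(4\varepsilon^2)$ be an integer. The output distribution $p^\varepsilon$ of Algorithm 1 with $s$ samples is $\alpha$-fair and satisfies*

$$
V(p^\varepsilon)\ge\lambda(1-\varepsilon)\,V(p^{\mathrm{Opt}}).
$$

*In particular, $\lceil1/(4\varepsilon^2)\rceil=O(1/\varepsilon^2)$ samples suffice.*

The algorithm is that of [HKM+23], with the sample size left as a parameter. Their choice $s=\lceil8\log(2/\varepsilon)/((1-\alpha)\varepsilon^2)\rceil$ satisfies our hypothesis because $8\log2>1/4$. For $\varepsilon\ge1$ the welfare bound is vacuous, and fairness will be proved for every $s$. Thus we recover their theorem in full.

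> **Algorithm 1: ε-Mix [HKM+23]**
>
> **Input:** An FWI instance and an integer $s\ge1$.
>
> **Output:** A solution in $\mathcal S$.
>
> 1. With probability $\alpha$, return the solution $A$ of $\mathcal M_\lambda$ and stop.
> 2. Draw $s$ independent samples from $p^f$. List them from highest to lowest welfare, breaking ties arbitrarily.
> 3. Give each entry weight $1$. Delete a total weight of $\alpha s$ from the end of the list, reducing one entry fractionally if necessary.
> 4. Return an entry with probability proportional to its remaining weight.

We treat the two guarantees in separate lemmas, which together give Theorem 3.1.

**Lemma 3.2.** *For every FWI instance and every integer $s\ge1$, the distribution $p^\varepsilon$ is $\alpha$-fair.*

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, $V(p^\varepsilon)\ge\lambda(1-\varepsilon)V(p^{\mathrm{Opt}})$.*

For the analysis, suppose that Steps 2 and 3 are performed in advance, independently of Step 1. Let $\hat p_i$ be the fraction of samples equal to $i$, and let $q_i$ be the remaining weight of those samples divided by $s$. Then $0\le q\le\hat p$ and $\mathbb E\hat p=p^f$. Step 4 is reached with probability $1-\alpha$ and returns $i$ with probability $q_i/(1-\alpha)$, so

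$$
p_i^\varepsilon=\alpha\mathbf 1_{i=A}+\mathbb Eq_i. \tag{3}
$$

As in [HKM+23], fairness holds because Step 3 only deletes weight.

*Proof of Lemma 3.2.* By (3), every $T\subseteq\mathcal S$ satisfies $p^\varepsilon(T)\le\alpha+\mathbb E\hat p(T)=\alpha+p^f(T)$. Now apply (1). ∎

For the welfare guarantee, we need to know that a random variable of small variance loses little when it is truncated.

**Claim 3.4.** *Let $\varepsilon\in(0,1)$, and let $X$ be a random variable with mean $\mu>0$ and $\operatorname{Var}X\le4\varepsilon^2\mu$. Then*

$$
\mathbb E\min\{1,X\}\ge(1-\varepsilon)\min\{1,\mu\}. \tag{4}
$$

*Proof.* Put $m=\mathbb E\min\{1,X\}$. From $|X-1|=X+1-2\min\{1,X\}$ we get $\mathbb E|X-1|=\mu+1-2m$. By Cauchy–Schwarz,

$$
\operatorname{Var}X=\mathbb E[(X-1)^2]-(\mu-1)^2\ge(\mu+1-2m)^2-(\mu-1)^2=4(1-m)(\mu-m). \tag{5}
$$

If (4) failed, we would have both $1-m>\varepsilon$ and $\mu-m>\varepsilon\mu$. Then (5) would give $\operatorname{Var}X>4\varepsilon^2\mu$, a contradiction. ∎

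It remains to apply the claim at each threshold.

*Proof of Lemma 3.3.* Let $X_t=\alpha+\hat p(T_t)$. The samples in $T_t$ form an initial segment of the sorted list, and an initial segment of length $n$ keeps weight $\min\{(1-\alpha)s,n\}$. Therefore

$$
\alpha+q(T_t)=\min\{1,X_t\}. \tag{6}
$$

Since $s\hat p(T_t)$ is binomial with parameters $s$ and $p^f(T_t)$, the variable $X_t$ has mean $\mu_t=\alpha+p^f(T_t)>0$ and variance at most $p^f(T_t)/s\le4\varepsilon^2\mu_t$. Hence

$$
\begin{aligned}
V(p^\varepsilon)&\ge\lambda\big(\alpha V^*+\mathbb EV(q)\big) &&\text{by (3), } V(A)\ge\lambda V^* \text{ and }\lambda\le1\\
&=\lambda\int_0^{V^*}\mathbb E\min\{1,X_t\}\,dt &&\text{by (2) and (6)}\\
&\ge\lambda(1-\varepsilon)\int_0^{V^*}\min\{1,\alpha+p^f(T_t)\}\,dt &&\text{by Claim 3.4}\\
&\ge\lambda(1-\varepsilon)\int_0^{V^*}p^{\mathrm{Opt}}(T_t)\,dt &&\text{by (1) and } p^{\mathrm{Opt}}(T_t)\le 1.
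\end{aligned}
$$

By (2), the last integral is $V(p^{\mathrm{Opt}})$. ∎

This completes the proof of Theorem 3.1.

### 3.1 The sample bound for ε-Mix is tight up to a constant

We give one instance on which Algorithm 1 needs $s\ge1/(48\varepsilon^2)$ to meet the welfare guarantee. This lower bound concerns Algorithm 1 only.

Take $\mathcal S=\{0,1\}$, $V(i)=i$, a uniform prior, $\alpha=1/2$ and $\lambda=1$. Then $A=1$. The point mass on $1$ is $\alpha$-fair, so $V(p^{\mathrm{Opt}})=1$. Write $\hat p_1=1/2+R/(2s)$, where $R$ is a sum of $s$ independent uniform signs. By (3), (6) and the symmetry of $R$,

$$
V(p^\varepsilon)=\mathbb E\min\Big\{1,\,1+\frac R{2s}\Big\}=1-\frac{\mathbb E|R|}{4s}.
$$

We have $\mathbb E[R^2]=s$ and $\mathbb E[R^4]=3s^2-2s\le3s^2$. Hölder's inequality $\mathbb E[R^2]\le(\mathbb E|R|)^{2/3}(\mathbb E[R^4])^{1/3}$ then gives $\mathbb E|R|\ge\sqrt{s/3}$. Thus $V(p^\varepsilon)\le1-1/\sqrt{48s}$, and $V(p^\varepsilon)\ge1-\varepsilon$ forces $s\ge1/(48\varepsilon^2)$.

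## 4 Simple Mixing by the Same Method

The algorithm Simple-Mix of [HKM+23] returns $A$ with probability $\alpha$, and otherwise returns one sample from $p^f$. It is therefore Algorithm 1 with $s=1$. Its guarantee can also be checked threshold by threshold.

**Theorem 4.1** ([HKM+23, Theorem 4.1]). *For every FWI instance, the output distribution $p^{\mathrm{sm}}$ of Simple-Mix is $\alpha$-fair and satisfies*

$$
V(p^{\mathrm{sm}})\ge\rho\,V(p^{\mathrm{Opt}}),\qquad\text{where }\rho=\min\{\lambda,\ \alpha\lambda+(1-\alpha)^2\}.
$$

*Proof.* Fairness is Lemma 3.2. For welfare, we use the inequality

$$
\alpha\lambda+(1-\alpha)x\ge\rho\min\{1,\alpha+x\}\qquad(0\le x\le1).
$$

It holds at $x=0$ and at $x=1-\alpha$ by the definition of $\rho$. Between these points both sides are affine. Beyond $1-\alpha$, the left side increases and the right side is constant. Taking $x=p^f(T_t)$ and using (2) and (1), we obtain

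$$
V(p^{\mathrm{sm}})\ge\int_0^{V^*}\big(\alpha\lambda+(1-\alpha)p^f(T_t)\big)\,dt\ge\rho\int_0^{V^*}\min\{1,\alpha+p^f(T_t)\}\,dt\ge\rho\,V(p^{\mathrm{Opt}}).\qquad∎
$$

## References

[GM93] Guillermo Gallego and Ilkyeong Moon. The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, 44(8):825–834, 1993.

[HKM+23] Mikael Høgsgaard, Panagiotis Karras, Wenyue Ma, Nidhi Rathi, and Chris Schwiegelshohn. Optimally interpolating between ex-ante fairness and welfare. arXiv:2302.03071, 2023.

[JG18] Ruiwei Jiang and Yongpei Guan. Risk-averse two-stage stochastic program with distributional ambiguity. *Operations Research*, 66(5):1390–1405, 2018.

[LCDS20] Daniel Levy, Yair Carmon, John Duchi, and Aaron Sidford. Large-scale methods for distributionally robust optimization. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.05893.

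[Sca58] Herbert Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.

[Yan11] Qiqi Yan. Mechanism design via correlation gap. In *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2011. arXiv:1008.1843.
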